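\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{First Order and Sharp Second Order Optimality Conditions
for a Steady State Dead Oil Isotherm Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider the optimal control of the steady-state dead oil isotherm
system with zero Dirichlet data, bounded nondegenerate coefficients and an
$L^{2q_0}$ penalty, $q_0\ge1$. The system is shown to be equivalent to one
linear elliptic equation. This gives uniqueness of the state and first order
optimality conditions on any bounded open subset of $\mathbb{R}^n$, for
continuous coefficients and convex control constraints. For $C^1$
coefficients, bounded targets and no constraints, we prove a necessary and a
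sufficient condition of second order, whose control terms differ by the
factor $2q_0-1$. Examples show that this factor is optimal. It disappears
when the zero set of the adjoint state is nondegenerate.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

This paper concerns the control of the steady-state dead oil isotherm system
\begin{equation}
\label{P}
\begin{cases}
-\dv\left(K\nabla\varphi(u)\right)=\dv\left(g(u)K\nabla p\right)
& \text{ in } \Omega,\\
-\dv\left(d(u)K\nabla p\right)=f & \text{ in } \Omega,\\
u=p=0 & \text{ on } \partial\Omega,
\end{cases}
\end{equation}
where $\Omega\subset\mathbb{R}^n$, $n\ge1$, is a nonempty bounded open set.
The system describes two incompressible fluids in a porous rock of
permeability $K=K(x)$. Its unknowns are the reduced oil saturation $u$ and
the global pressure $p$, and the control $f$ represents the wells; see
\cite{CJ} for the modelling. One wants to bring $u$ and $p$ close to targets
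$U$ and $P$ at a moderate pumping cost, that is, to minimize
\begin{equation}
\label{eq:cf}
J(u,p,f)=\frac12\|u-U\|_2^2+\frac12\|p-P\|_2^2
+\frac{\beta_1}{2}\|f\|_{2q_0}^{2q_0},
\end{equation}
where $\beta_1>0$ and $q_0\ge1$. We look for conditions that an optimal
triple must satisfy, and for conditions that guarantee optimality.

The problem was posed by Sidi Ammi, Malinowska and Torres \cite{SMT},
following work on the time-dependent model \cite{ST1,ST2}. Their main theorem
is a first order necessary condition for a smooth planar domain, with
$K=\mathrm{Id}$, $1<q_0<2$, $\varphi\in C^3$, $g,d\in C^1$ and no control
constraints. We know of no later improvement of it. Numerical methods for the
control of time-dependent two-phase flow are studied in \cite{KRS}.

Much more is known for a single equation. Second order conditions for
quasilinear elliptic equations were obtained by Casas and Tr\"oltzsch
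\cite{CT} and by Clason, Nhu and R\"osch \cite{CNR}, and strong minima of
semilinear problems were characterized by Bayen, Bonnans and Silva
\cite{BBS}. Their sufficient conditions rest on quadratic growth of the
Hamiltonian in the control. When $q_0>1$ this fails wherever the control
vanishes. For problems without a control cost, Casas \cite{Casas} measured
coercivity by the linearized state, and we adopt this idea; see \cite{FJ} for
recent progress. Conditions without a gap for bang-bang controls and other
nonuniformly convex costs, under assumptions on level sets of the adjoint
state, are given in \cite{CW,WW}. As far as we know, the size of the gap
caused by the penalty in \eqref{eq:cf} has not been determined.

We improve on \cite{SMT} in three ways, always assuming that $\varphi'$, $g$,
$d$ and $K$ are bounded and uniformly positive. Firstly, we show that
\eqref{P} is equivalent to one linear equation. The state is therefore
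unique, and first order conditions hold for every $n$, $\Omega$ and
$q_0\ge1$, with measurable $K$, continuous $\varphi',g,d$ and any closed
convex set of controls. Secondly, for $\varphi',g,d\in C^1$, bounded targets
and no constraints, we give second order conditions in terms of quadratic
forms $Q_\kappa$, where $\kappa$ is the weight of the control term.
Nonnegativity of the second variation $Q_{2q_0-1}$ is necessary for local
optimality, and coercivity of $Q_1$ is sufficient. If the zeros of the
adjoint state are nondegenerate, coercivity of $Q_{2q_0-1}$ is equivalent to
quadratic growth in the state. Thirdly, we prove that both weights are
optimal when $K=\mathrm{Id}$, $q_0>1$ and $(\varphi'/g)'(0)\ne0$. In
particular, for every exponent considered in \cite{SMT}, a stationary control
with coercive second variation may fail to be a local minimizer.

Section~\ref{sec:Pr} contains the hypotheses and two lemmas. The reduction of
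\eqref{P} and the existence of optimal controls are in Section~\ref{sec:Ex}.
Section~\ref{sec:First} gives the first order conditions and regularity,
together with a version for nonzero boundary data under stronger smoothness
assumptions. The second order conditions and their sharpness are proved in
Section~\ref{sec:Second}, and Section~\ref{con} concludes.

%%%%%%%%%%%%%%%%%%%%%%

\section{Preliminaries}
\label{sec:Pr}

Each result uses some of the following hypotheses.
\begin{description}
\item[(H1)] $\varphi\in C^1(\mathbb{R})$, $g,d\in C(\mathbb{R})$ and
$0<c_1\le\varphi',g,d\le c_2$. The matrix $K$ is measurable and symmetric,
with eigenvalues in $[c_1,c_2]$.
\item[(H2)] $U,P\in L^2(\Omega)$.
\item[(H3)] $\varphi\in C^2(\mathbb{R})$ and $g,d\in C^1(\mathbb{R})$.
\item[(H4)] $U,P\in L^\infty(\Omega)$.
\end{description}
Hypotheses (H1)--(H3) are weaker than those of \cite{SMT}. As printed, the
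latter also require $\varphi$ and $d$ to be bounded on $\mathbb{R}$ with
derivatives above a positive constant, which is impossible. We impose no
bound on $\varphi$, $\varphi''$ or $d'$.

We write $\|\cdot\|_s$ for the norm of $L^s=L^s(\Omega)$, $W^k_s$ for the
Sobolev spaces, $\mathring W^1_s$ for the closure of $C_c^\infty(\Omega)$ in
$W^1_s$, and $H_0^1=\mathring W^1_2$. The space $W^{-1}_s$ is the dual of
$\mathring W^1_{s'}$, where $s'=s/(s-1)$. Integrals are over $\Omega$ unless
otherwise stated, and $c$ is a generic positive constant. Set
\[
r=2q_0\ge2,\qquad b=q_0\beta_1,\qquad \psi=\varphi'/g,\qquad Y=(U,P),
\]
so that the penalty in \eqref{eq:cf} is $\frac br\|f\|_r^r$. By convention
$|y|^0=1$. For $h\in L^2$, let $Gh\in H_0^1$ be the weak solution of
$-\dv(K\nabla Gh)=h$. The operator $G$ is injective, self-adjoint and compact
on $L^2$.

The first lemma collects classical estimates.

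\begin{lemma}[\cite{AQ,GT,Sta}]
\label{lem:G}
Let $K$ be as in (H1).
\begin{enumerate}
\item[(a)] $G:L^m\to L^s$ is bounded if $2\le m\le s\le\infty$ and
$1/m-1/s<2/n$.
\item[(b)] If $\Omega$ is of class $C^{1,1}$ and $K$ is Lipschitz, then $G$
maps $L^s$ into $W^2_s$ for $2\le s<\infty$.
\item[(c)] If $\Omega$ is of class $C^1$ and $K\in C(\overline\Omega)$, then
$-\dv(K\nabla\,\cdot\,):\mathring W^1_s\to W^{-1}_s$ is an isomorphism for
$1<s<\infty$.
\end{enumerate}
\end{lemma}

The second is elementary and shows where the weights $1$ and $r-1$ come from.

\begin{lemma}
\label{lem:D}
For $y,h\in\mathbb{R}$ let
$D(y,h)=\frac1r\left(|y+h|^r-|y|^r\right)-|y|^{r-2}yh$. Then
\begin{equation}
\label{eq:D1}
D(y,h)\ge\tfrac12|y|^{r-2}h^2,\qquad D(y,h)\ge c|h|^r,
\qquad D(y,-2y)=2|y|^r.
\end{equation}
If $0<\tau<1$ and either $|h|\le\tau|y|$ or $y=0$, then
\begin{equation}
\label{eq:D2}
D(y,h)\ge\tfrac{r-1}{2}(1-\tau)^{r-2}|y|^{r-2}h^2.
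\end{equation}
\end{lemma}

\begin{proof}
Convexity of $t\mapsto t^{r/2}$ at $t=y^2$ gives
$|y+h|^r\ge|y|^r+\frac r2|y|^{r-2}(2yh+h^2)$, which is the first inequality.
The identity is immediate. Taylor's formula
\begin{equation}
\label{eq:Taylor}
D(y,h)=(r-1)h^2\int_0^1(1-t)|y+th|^{r-2}\,dt
\end{equation}
gives \eqref{eq:D2}. It also gives the second inequality in \eqref{eq:D1},
because $|y+th|\ge|h|/8$ on a subset of $[0,1/2]$ of measure at least $1/4$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%

\section{Reduction and Existence of Optimal Solutions}
\label{sec:Ex}

In this section we solve \eqref{P} explicitly. The ingredients are classical:
the passage from the global pressure to a phase pressure \cite{CJ}, and the
Kirchhoff transformation. A functional relation between two unknowns is
exploited in a similar way for the thermistor problem \cite{Cim}. Define
\[
\Psi(t)=\int_0^t\psi(s)\,ds,\qquad \Theta(t)=\int_0^t d(s)\psi(s)\,ds,
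\]
and let $\gamma=(\gamma_1,\gamma_2)$ be the plane curve given by
$\gamma_1(t)=\Theta^{-1}(-t)$ and $\gamma_2=-\Psi\circ\gamma_1$. Under (H1)
it is of class $C^1$, with $\gamma(0)=0$ and
\begin{equation}
\label{eq:gamma}
\gamma_1'=-\frac{1}{d(\gamma_1)\psi(\gamma_1)},\qquad
\gamma_2'=-\psi(\gamma_1)\gamma_1'=\frac1{d(\gamma_1)}.
\end{equation}
Thus $\gamma_1$ and $\gamma_2$ are bi-Lipschitz. Under (H3), $\gamma$ is of
class $C^2$.

\begin{theorem}
\label{thm:state}
Assume (H1). For each $f\in L^2$, system \eqref{P} has exactly one weak
solution in $H_0^1\times H_0^1$, namely $(u,p)=\gamma(Gf)$. It satisfies
\begin{equation}
\label{eq:flux}
\nabla p=-\psi(u)\nabla u.
\end{equation}
If (H2) holds and $\mathcal F\subset L^r$ is nonempty, closed and convex,
then \eqref{eq:cf} attains its minimum subject to \eqref{P} and
$f\in\mathcal F$.
\end{theorem}

\begin{proof}
Let $(u,p)$ be a weak solution and put $v=\Psi(u)+p\in H_0^1$. The first
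equation reads $\dv(g(u)K\nabla v)=0$. Testing with $v$ gives $v=0$, hence
$p=-\Psi(u)$ and \eqref{eq:flux}. Now $z=-\Theta(u)\in H_0^1$ satisfies
$\nabla z=d(u)\nabla p$, so the second equation says that $z=Gf$. Therefore
$(u,p)=\gamma(Gf)$. Conversely, this pair lies in $H_0^1\times H_0^1$, and by
\eqref{eq:gamma} it satisfies \eqref{eq:flux} and $d(u)\nabla p=\nabla Gf$.
So it solves \eqref{P}.

The control problem is thus to minimize over $\mathcal F$ the functional
\[
j(f)=\frac12\int|\gamma(Gf)-Y|^2+\frac br\int|f|^r.
\]
A minimizing sequence is bounded in $L^r$, so a subsequence converges weakly
to some $\bar f\in\mathcal F$. The first term converges along it, since $G$
is compact and $\gamma$ is Lipschitz. The second term is weakly lower
semicontinuous. Hence $\bar f$ is a minimizer.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%

\section{Necessary Optimality Conditions}
\label{sec:First}

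Given $\bar f\in L^r$, we write $\bar z=G\bar f$,
$\bar y=(\bar u,\bar p)=\gamma(\bar z)$ and
\[
\ell=(\bar y-Y)\cdot\gamma'(\bar z)
=\frac{\bar p-P}{d(\bar u)}-\frac{\bar u-U}{d(\bar u)\psi(\bar u)}\in L^2.
\]
The adjoint states $p_1,e_1\in H_0^1$ are defined, one after the other, by
the Lax--Milgram theorem:
\begin{gather}
\dv(K\nabla p_1)=\ell,\label{eq:A1}\\
\dv\left(d(\bar u)K\nabla p_1\right)+\dv\left(g(\bar u)K\nabla e_1\right)
=\bar p-P.\label{eq:A2}
\end{gather}
These equations involve no derivative of $\varphi'$, $g$ or $d$. Local
minimizers of $j$ are understood with respect to the norm of $L^r$.

\subsection{Optimality System}

\begin{theorem}
\label{thm:first}
Assume (H1) and (H2), and let $\bar f$ be a local minimizer of $j$ on a
closed convex set $\mathcal F\subset L^r$. Then
\begin{equation}
\label{eq:VI}
\int\left(b|\bar f|^{r-2}\bar f-p_1\right)(f-\bar f)\ge0
\quad\text{for all } f\in\mathcal F.
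\end{equation}
For $\mathcal F=L^r$ this means
\begin{equation}
\label{eq:stat}
q_0\beta_1|\bar f|^{2q_0-2}\bar f=p_1.
\end{equation}
Suppose also that (H3) holds and that $\bar u$ is bounded, which is automatic
if $4q_0>n$. Then $(e_1,p_1)$ is the only pair in $H_0^1\times H_0^1$ that
satisfies, in the sense of distributions, both \eqref{eq:A2} and
\begin{multline}
\label{eq:A3}
\dv\left(\varphi'(\bar u)K\nabla e_1\right)
-d'(\bar u)K\nabla\bar p\cdot\nabla p_1\\
-K\left(\varphi''(\bar u)\nabla\bar u+g'(\bar u)\nabla\bar p\right)
\cdot\nabla e_1=\bar u-U.
\end{multline}
\end{theorem}

\begin{proof}
Since $\gamma'$ is bounded and continuous, dominated convergence shows that
$j$ is G\^ateaux differentiable. As $p_1=-G\ell$,
\[
j'(\bar f)h=\int\ell\,Gh+b\int|\bar f|^{r-2}\bar fh
=\int\left(b|\bar f|^{r-2}\bar f-p_1\right)h.
\]
This gives \eqref{eq:VI} and \eqref{eq:stat}. If $4q_0>n$, then $1/r<2/n$,
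and $\bar z$ and $\bar u$ are bounded by Lemma~\ref{lem:G}(a).

For the last assertion we omit the argument $\bar u$ from the coefficients.
Take any pair $(e_1,p_1)\in H_0^1\times H_0^1$ and define, on
$X=H_0^1\cap L^\infty$,
\begin{align*}
L_1(v)&=\int K\nabla p_1\cdot\nabla v+\int\ell v,\\
L_2(v)&=\int K(d\nabla p_1+g\nabla e_1)\cdot\nabla v+\int(\bar p-P)v,\\
L_3(v)&=\int K\left(\varphi'\nabla v+\varphi''v\nabla\bar u
+g'v\nabla\bar p\right)\cdot\nabla e_1\\
&\qquad+\int d'vK\nabla\bar p\cdot\nabla p_1+\int(\bar u-U)v.
\end{align*}
Every element of $X$ is the limit, in $H_0^1$ and almost everywhere, of
uniformly bounded test functions. Hence \eqref{eq:A1}, \eqref{eq:A2} and
\eqref{eq:A3} are equivalent to the vanishing on $X$ of $L_1$, $L_2$ and
$L_3$, respectively. The functions $\psi$, $d$ and their reciprocals belong
to $W^1_2\cap L^\infty$, so multiplication by each of them is a bijection of
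$X$. By \eqref{eq:flux} and $\varphi''=g'\psi+g\psi'$,
\[
\varphi'\nabla v+\varphi''v\nabla\bar u+g'v\nabla\bar p=g\nabla(\psi v),
\qquad
d'v\nabla\bar p=d\,\nabla(\psi v)-\nabla(d\,\psi v).
\]
Moreover, $(\bar u-U)v=(\bar p-P)\psi v-\ell\,d\,\psi v$. Therefore
\[
L_3(v)=L_2(\psi v)-L_1(d\,\psi v).
\]
So, when \eqref{eq:A2} holds, \eqref{eq:A3} is equivalent to \eqref{eq:A1}.
The system \eqref{eq:A1}--\eqref{eq:A2} has exactly one solution, and the
assertion follows.
\end{proof}

\subsection{Regularity of Solutions}

We call $\bar f\in L^r$ \emph{stationary} if it satisfies \eqref{eq:stat}
with $p_1=-G\ell$.

\begin{theorem}
\label{thm:reg}
Assume (H1) and (H2), and let $\bar f$ be stationary. If $n\le3$ or (H4)
holds, then $\bar f,\bar z,\bar u,\bar p,p_1\in L^\infty$. If, in addition,
(H3) holds, $\Omega$ is of class $C^{1,1}$ and $K$ is Lipschitz, then
\[
\bar u,\bar p\in W^2_s\ \text{ for all } s<\infty,\qquad e_1,p_1\in W^2_2,
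\]
and under (H4) also $p_1\in C^1(\overline\Omega)$.
\end{theorem}

\begin{proof}
We have $|\ell|\le c(|\bar z|+|Y|)$ and $|\bar f|\le c(1+|p_1|)$. If $n\le3$,
then $G$ maps $L^2$ into $L^\infty$, which gives the first assertion. Under
(H4), suppose that $\bar z\in L^m$ for some $m\in[2,\infty]$. Then $\ell$,
$p_1$ and $\bar f$ belong to $L^m$, so $\bar z\in L^s$ with
$1/s=\max\{0,1/m-1/n\}$. Starting from $m=2$, we reach $m=\infty$ in finitely
many steps.

Under the additional assumptions, Lemma~\ref{lem:G}(b) gives $p_1\in W^2_2$
and $\bar z\in W^2_s$ for all $s<\infty$. Since $\gamma\in C^2$, the
functions $\bar u$ and $\bar p$ lie in the same spaces as $\bar z$. Equation
\eqref{eq:A2} for $e_1$ then has the Lipschitz coefficient $g(\bar u)K$ and
data in $L^2$, so $e_1\in W^2_2$. Under (H4), $\ell$ is bounded, so
$p_1\in W^2_s\subset C^1(\overline\Omega)$ for large $s$.
\end{proof}

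For $n=2$, $K=\mathrm{Id}$ and smooth $\Omega$, Theorems~\ref{thm:first}
and~\ref{thm:reg} give the conclusions of the main theorem of \cite{SMT}, and
also uniqueness of the multipliers. The constant $2q_0\beta_1$ printed there
should be $q_0\beta_1$, as in \eqref{eq:stat}.

\subsection{Nonzero Boundary Data}

By \eqref{eq:flux}, the flux in the first equation of \eqref{P} vanishes.
With general boundary values, or a source in that equation, the reduction is
lost. The optimality system nevertheless persists in a smoother setting. We
use the Lagrangian approach of \cite{SMT}, but we do not need the linearized
state system to be invertible.

\begin{theorem}
\label{thm:data}
Assume (H1)--(H3). Let $2\le n<4q_0$, let $\Omega$ be of class $C^1$, and let
$K\in C(\overline\Omega)$. Fix $s\in(n,\infty)$ with $1/s>1/r-1/n$, and data
$u_0,p_0\in W^1_s$ and $f_1\in W^{-1}_s$. Let $(\bar u,\bar p,\bar f)$ be a
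local minimizer of $J$ in
$(u_0+\mathring W^1_s)\times(p_0+\mathring W^1_s)\times L^r$ subject to
\[
F(u,p,f):=\begin{pmatrix}
-\dv\left(K\nabla\varphi(u)+g(u)K\nabla p\right)-f_1\\
-\dv\left(d(u)K\nabla p\right)-f
\end{pmatrix}=0.
\]
Then exactly one pair $e_1,p_1\in\mathring W^1_{s'}$ satisfies \eqref{eq:A2},
\eqref{eq:stat} and \eqref{eq:A3}.
\end{theorem}

\begin{proof}
We have $L^r\subset W^{-1}_s$, and $W^1_s$ is compactly embedded in
$C(\overline\Omega)$. Thus $F$ is a $C^1$ map into $W^{-1}_s\times W^{-1}_s$.
Its derivative at the minimizer is
\[
\delta F(e,v,h)=\begin{pmatrix}
Te-\dv(gK\nabla v)\\
-\dv\left(dK\nabla v+d'eK\nabla\bar p\right)-h
\end{pmatrix},
\]
where $Te=-\dv\left(\varphi'K\nabla e+eZ\right)$ and
$Z=K(\varphi''\nabla\bar u+g'\nabla\bar p)\in L^s$. The terms containing $eZ$
and $d'eK\nabla\bar p$ are compact in $e$. By Lemma~\ref{lem:G}(c), both $T$
and $(e,v)\mapsto\delta F(e,v,0)$ are therefore Fredholm of index zero.

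A classical truncation argument (cf.\ \cite{CT,GT}) shows that $T$ is
injective. If $Te=0$, testing with $e_\varepsilon=\min\{e^+,\varepsilon\}$
gives
$\|\nabla e_\varepsilon\|_2\le c\varepsilon\|Z\|_{L^2(\{0<e<\varepsilon\})}$.
By Poincar\'e's inequality,
\[
|\{e\ge\varepsilon\}|\le c\|Z\|^2_{L^2(\{0<e<\varepsilon\})}\to0
\quad\text{as }\varepsilon\to0.
\]
So $e\le0$, and likewise $-e\le0$. Hence $T$ is an isomorphism.

The range of $\delta F$ contains a closed subspace of finite codimension, so
it is closed. If $(e_1,p_1)$ annihilates it, varying $h$ gives $p_1=0$, and
then varying $e$ gives $e_1=0$. Thus $\delta F$ is onto. By Lyusternik's
multiplier rule there is a unique pair $(e_1,p_1)$ for which the derivative
of $J+\langle F,(e_1,p_1)\rangle$ vanishes at the minimizer. The three
partial derivatives give \eqref{eq:A3}, \eqref{eq:A2} and \eqref{eq:stat}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%

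\section{Second Order Optimality Conditions}
\label{sec:Second}

We return to \eqref{P}, without control constraints. Throughout this section
(H1), (H3) and (H4) hold. Let $\bar f$ be stationary. By
Theorem~\ref{thm:reg}, the functions
\[
a=|\gamma'(\bar z)|^2+(\bar y-Y)\cdot\gamma''(\bar z),\qquad
w=b|\bar f|^{r-2}=b^{1-\theta}|p_1|^\theta
\]
are bounded. Here $\theta=\frac{r-2}{r-1}\in[0,1)$. For $\kappa\in\mathbb{R}$
define
\[
Q_\kappa(h)=\int a\,(Gh)^2+\kappa\int wh^2,\qquad h\in L^r.
\]
We call $Q_\kappa$ \emph{coercive} if $Q_\kappa(h)\ge\delta\|Gh\|_2^2$ for
some $\delta>0$ and all $h\in L^r$. We say that $\bar f$ has the
\emph{growth property} if there are $c,\varepsilon>0$ such that
\begin{equation}
\label{eq:growth}
J(u,p,f)\ge J(\bar u,\bar p,\bar f)
+c\left(\|u-\bar u\|_2^2+\|p-\bar p\|_2^2+\|f-\bar f\|_r^r\right)
\end{equation}
for every solution of \eqref{P} with $f\in L^r$ and
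$\|p-\bar p\|_2<\varepsilon$. This implies strict local optimality in $L^r$,
and it also covers controls that are far from $\bar f$. Finally, $p_1$ is
\emph{nondegenerate} if
\begin{equation}
\label{eq:N}
\lim_{\varepsilon\to0}\ \sup_{v\in H_0^1,\ \|\nabla v\|_2\le1}\
\int_{\{0<|p_1|<\varepsilon\}}|p_1|^{-\theta}v^2=0.
\end{equation}

\subsection{Necessary and Sufficient Conditions}

\begin{theorem}
\label{thm:second}
Assume (H1), (H3) and (H4), and let $\bar f$ be stationary.
\begin{enumerate}
\item[(i)] If $\bar f$ is a local minimizer, then $Q_{2q_0-1}\ge0$. If it has
the growth property, then $Q_{2q_0-1}$ is coercive.
\item[(ii)] If $Q_1$ is coercive, then $\bar f$ has the growth property.
\item[(iii)] If $p_1$ is nondegenerate, then $\bar f$ has the growth property
if and only if $Q_{2q_0-1}$ is coercive. Nondegeneracy holds whenever
$p_1\in C^1(\overline\Omega)$ and $\nabla p_1\neq0$ at each zero of $p_1$ in
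$\overline\Omega$.
\item[(iv)] If $\gamma''$ is bounded and
$|\bar y-Y|\sup|\gamma''|\le c_2^{-2}$ almost everywhere, then $\bar f$ is
the unique global minimizer.
\end{enumerate}
\end{theorem}

Part (iv) is in the spirit of the criterion of Ahmad Ali, Deckelnick and
Hinze \cite{ADH}, with the tracking error in place of the adjoint state. The
proof of the theorem rests on the following lemma, in which only the tracking
term is expanded. We write
\[
\mathcal I(h)=j(\bar f+h)-j(\bar f),\qquad \xi=Gh,\qquad
\mathcal C_M=\left\{h\in L^r:\|h\|_r^r\le M\|Gh\|_2^2\right\}.
\]

\begin{lemma}
\label{lem:exp}
For each $M>0$, uniformly for $h\in\mathcal C_M$ as $\|\xi\|_2\to0$,
\begin{equation}
\label{eq:exp}
\mathcal I(h)=\frac12\int a\xi^2+b\int D(\bar f,h)+o\left(\|\xi\|_2^2\right).
\end{equation}
Moreover, there is $M_0>0$ with the following property. If for some
$\delta'>0$ we have $\mathcal I(h)\ge\delta'\|\xi\|_2^2$ for all
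$h\in\mathcal C_{M_0}$ with $\|\xi\|_2$ small, then $\bar f$ has the growth
property.
\end{lemma}

\begin{proof}
Since $j'(\bar f)=0$,
\begin{equation}
\label{eq:exact}
\mathcal I(h)=\int\mathcal R(x,\xi)+b\int D(\bar f,h),
\end{equation}
where
\[
\mathcal R(x,t)=\tfrac12|\gamma(\bar z+t)-\bar y|^2
+(\bar y-Y)\cdot\left(\gamma(\bar z+t)-\bar y-t\gamma'(\bar z)\right).
\]
The functions $\bar z$ and $Y$ are bounded. Taylor's formula for $|t|\le1$
and the Lipschitz continuity of $\gamma$ for $|t|\ge1$ give
$|\mathcal R(x,t)|\le ct^2$. Also $\mathcal R(x,t)=\frac12at^2+o(t^2)$ as
$t\to0$, uniformly in $x$. Fix $s\in(r,\infty)$ with $1/r-1/s<2/n$. For each
$\eta>0$ there is then $c_\eta$ such that
\[
\left|\mathcal R(x,t)-\tfrac12at^2\right|\le\eta t^2+c_\eta|t|^s
\quad\text{for all } t\in\mathbb{R}.
\]
On $\mathcal C_M$, Lemma~\ref{lem:G}(a) gives
$\|\xi\|_s^s\le c\|h\|_r^s\le c(M\|\xi\|_2^2)^{s/r}=o(\|\xi\|_2^2)$. This
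proves \eqref{eq:exp}.

By \eqref{eq:exact} and \eqref{eq:D1}, there are $c_3,c_4>0$ such that
$\mathcal I(h)\ge c_3\|h\|_r^r-c_4\|\xi\|_2^2$ for all $h$. Take
$M_0=2(c_4+1)/c_3$. Outside $\mathcal C_{M_0}$ we get
$\mathcal I(h)\ge\frac{c_3}2\|h\|_r^r+\|\xi\|_2^2$. In $\mathcal C_{M_0}$ the
assumed bound gives $\mathcal I(h)\ge c(\|h\|_r^r+\|\xi\|_2^2)$ for small
$\|\xi\|_2$. Since $\gamma_1$ and $\gamma_2$ are bi-Lipschitz, both
$\|u-\bar u\|_2$ and $\|p-\bar p\|_2$ are comparable to $\|\xi\|_2$, and
\eqref{eq:growth} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
(i) Let $h\ne0$ and $M=\|h\|_r^r/\|Gh\|_2^2$. Then $th\in\mathcal C_M$ for
$|t|\le1$. By \eqref{eq:exp}, \eqref{eq:Taylor} and dominated convergence,
$t^{-2}\mathcal I(th)\to\frac12Q_{r-1}(h)$ as $t\to0$. Both assertions
follow.

(ii) By \eqref{eq:exp} and \eqref{eq:D1},
$\mathcal I(h)\ge\frac12Q_1(h)+o(\|\xi\|_2^2)$ on $\mathcal C_{M_0}$. Now
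apply Lemma~\ref{lem:exp}.

(iii) One implication is in (i). For the other, let $Q_{r-1}$ be coercive
with constant $\delta$. Choose $\eta,\tau\in(0,1)$ such that
\[
(1-\eta)\delta-\eta\|a\|_\infty\ge\delta/2,\qquad (1-\tau)^{r-2}\ge1-\eta.
\]
Let $h\in\mathcal C_{M_0}$ with $\|\xi\|_2\to0$, so that $\|h\|_r\to0$. As in
\cite{BBS} we split $h$ into a small and a large part, but here size is
measured relative to $\bar f$:
\[
E=\{\bar f\ne0,\ |h|>\tau|\bar f|\},\qquad h_2=h\mathbf 1_E,\qquad
h_1=h-h_2.
\]
For $\|\chi\|_2\le1$ we have $\int\chi\,Gh_2=\int h_2\,G\chi$ and
$\|\nabla G\chi\|_2\le c$. The Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:dual}
\|Gh_2\|_2^2\le c\left(\sup_{v\in H_0^1,\ \|\nabla v\|_2\le1}
\int_E\frac{v^2}{w}\right)\int wh_2^2.
\end{equation}
The supremum tends to zero with $\|h\|_r$. Indeed, by \eqref{eq:N} the
contribution of $\{0<|p_1|<\varepsilon\}$ is small when $\varepsilon$ is
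small. On $E\cap\{|p_1|\ge\varepsilon\}$, both $w$ and $|h|$ are bounded below
by positive constants independent of $h$. The measure of this set therefore
tends to zero, and so does its contribution, by the H\"older and Sobolev
inequalities.

If $\int wh_2^2\ge(\|a\|_\infty+\delta)\|\xi\|_2^2$, then \eqref{eq:exp} and
\eqref{eq:D1} give
$\mathcal I(h)\ge\frac\delta2\|\xi\|_2^2+o(\|\xi\|_2^2)$. Otherwise
\eqref{eq:dual} shows that $\|Gh_1-\xi\|_2=o(\|\xi\|_2)$. Using
\eqref{eq:D2} outside $E$ and $D\ge0$ on $E$, we obtain
\begin{align*}
2\mathcal I(h)
&\ge\int a(Gh_1)^2+(1-\eta)(r-1)\int wh_1^2+o(\|\xi\|_2^2)\\
&=(1-\eta)Q_{r-1}(h_1)+\eta\int a(Gh_1)^2+o(\|\xi\|_2^2)\\
&\ge\tfrac\delta2\|\xi\|_2^2+o(\|\xi\|_2^2).
\end{align*}
Lemma~\ref{lem:exp} now yields the growth property.

Suppose next that $p_1\in C^1(\overline\Omega)$ and $\nabla p_1\ne0$ at each
of its zeros. By compactness and uniform approximation of $\nabla p_1$, there
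is a smooth vector field $Z$ on $\mathbb{R}^n$ such that
$Z\cdot\nabla p_1\ge1$ on $\{|p_1|<\varepsilon\}$ for all small
$\varepsilon$. For $\nu>0$ put
$\Phi(t)=\int_0^t(|s|+\nu)^{-\theta}\mathbf 1_{\{|s|<\varepsilon\}}\,ds$, so
that $|\Phi|\le\varepsilon^{1-\theta}/(1-\theta)$. For
$v\in C_c^\infty(\Omega)$,
\begin{align*}
\int_{\{|p_1|<\varepsilon\}}\frac{v^2}{(|p_1|+\nu)^{\theta}}
&\le\int v^2Z\cdot\nabla\Phi(p_1)\\
&=-\int\Phi(p_1)\dv(v^2Z)\le c\varepsilon^{1-\theta}\|\nabla v\|_2^2.
\end{align*}
By density this bound holds on $H_0^1$. Letting $\nu\to0$ gives \eqref{eq:N}.

(iv) By \eqref{eq:gamma}, $|\gamma(\bar z+t)-\bar y|\ge|t|/c_2$. Hence
\[
\mathcal R(x,t)\ge\tfrac12\left(c_2^{-2}-|\bar y-Y|\sup|\gamma''|\right)t^2
\ge0.
\]
By \eqref{eq:exact} and \eqref{eq:D1}, $\mathcal I(h)\ge c\|h\|_r^r$ for all
$h\in L^r$.
\end{proof}

\subsection{Sharpness}

For $q_0=1$, parts (i) and (ii) of Theorem~\ref{thm:second} involve the same
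form. We now show that for $q_0>1$ neither weight can be improved.

\begin{theorem}
\label{thm:sharp}
Assume (H1) and (H3), with $K=\mathrm{Id}$ and $\psi'(0)\ne0$. Let $q_0>1$,
and let $n$, $\Omega$ and $\beta_1>0$ be arbitrary.
\begin{enumerate}
\item[(i)] For every $\kappa>1$ there are $U,P\in L^\infty$ and a stationary
control $\bar f$ such that $Q_\kappa$ is coercive, but $\bar f$ is not a
local minimizer, even with respect to the norm of $L^\infty$.
\item[(ii)] For every $\kappa<2q_0-1$ there are $U,P\in L^\infty$ and a
stationary control with the growth property such that $Q_\kappa$ takes
negative values.
\end{enumerate}
\end{theorem}

The coefficients $\varphi(t)=t$, $g(t)=2+\tanh t$, $d=1$ satisfy these
assumptions. Taking $\kappa=2q_0-1$ in (i) shows that nondegeneracy cannot be
omitted from Theorem~\ref{thm:second}(iii).

The proof uses two lemmas. The first allows us to prescribe $p_1$ and $a$
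independently.

\begin{lemma}
\label{lem:real}
Under the assumptions of Theorem~\ref{thm:sharp} there is $\varepsilon_0>0$
with the following property. Let $a_0\in L^\infty$, and let
$\lambda\in H_0^1$ satisfy $\|\lambda\|_\infty\le\varepsilon_0$ and
$\Delta\lambda\in L^\infty$. Define $\bar f$ by
$b|\bar f|^{r-2}\bar f=\lambda$. Then there are $U,P\in L^\infty$ for which
$\bar f$ is stationary, $p_1=\lambda$ and $a=a_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:gamma},
$\det(\gamma',\gamma'')=-\psi'(\gamma_1)(\gamma_1')^3$. This is bounded away
from zero on a compact interval around $0$. If $\varepsilon_0$ is small,
Lemma~\ref{lem:G}(a) shows that $\bar z=G\bar f$ takes its values in that
interval. The linear system
\[
(\bar y-Y)\cdot\gamma'(\bar z)=\Delta\lambda,\qquad
(\bar y-Y)\cdot\gamma''(\bar z)=a_0-|\gamma'(\bar z)|^2
\]
then defines a bounded $Y$. The first equation gives $p_1=\lambda$, and the
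second gives $a=a_0$.
\end{proof}

The second lemma builds a profile whose cost decreases when the sign of the
control is reversed. This is the variation $h=-2y$, for which the first
inequality in \eqref{eq:D1} is an equality. We denote by $B_R$ the ball of
radius $R$ centered at the origin.

\begin{lemma}
\label{lem:cell}
Let $r>2$ and $\kappa>1$. There are $R,\delta>0$ and functions
$0\le\lambda_0\in C_c^\infty(B_R)$, $V\in L^\infty(B_R)$ and
$\xi_0\in C_c^2(B_R)$ such that, with $f_0=\lambda_0^{1/(r-1)}$,
\begin{equation}
\label{eq:cell1}
\int_{B_R}\left(V\xi^2+\kappa f_0^{r-2}|\Delta\xi|^2\right)
\ge\delta\int_{B_R}\xi^2
\end{equation}
for all $\xi\in W^1_2(B_R)$ with $\Delta\xi\in L^2(B_R)$, while
\begin{equation}
\label{eq:cell2}
\int_{B_R}\left(\tfrac12V\xi_0^2+D(f_0,-\Delta\xi_0)\right)<0.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\sigma>1$ with $\sigma^2<\kappa$. Let $G_1$ be the Green operator of
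$-\Delta$ on $B_1$. Take a radial $\mu\in C_c^\infty(B_{1/2})$ with $\mu\ge0$
and integral $1$. Let $\lambda_*=G_1\mu$, extended by zero, and
$f_*=\lambda_*^{1/(r-1)}$. Let $\zeta\in C^2(\mathbb{R}^n)$ be the radial
solution of $-\Delta\zeta=f_*$ that vanishes on $\partial B_1$. In $B_1$ we
have $f_*>0$ and $\zeta=G_1f_*>0$. The function $V_*=\mu/\zeta$, extended by
zero outside $B_{1/2}$, is bounded. By the symmetry of $G_1$,
\[
m:=\int_{B_1}f_*^r=\int_{B_1}\lambda_*f_*=\int_{B_1}\mu\zeta
=\int_{B_1}V_*\zeta^2.
\]

\emph{Step 1: choice of $\mu$, $R$ and $\xi_0$.}
Fix $\chi\in C_c^\infty(B_1)$ equal to $1$ on $B_{1/2}$. For $R\ge4$ let
$\xi_0(x)=-2\chi(x/R)\zeta(x)$. Then $-\Delta\xi_0=-2f_*+h_*$, where $h_*$ is
supported in $\{R/2\le|x|\le R\}$. For $|x|\ge1$,
\[
\zeta(x)=-\frac{\|f_*\|_{L^1(B_1)}}{|\partial B_1|}\int_1^{|x|}t^{1-n}\,dt.
\]
Here $\|f_*\|_{L^1(B_1)}\le|B_1|+\frac1{2n}$, because $f_*\le1+\lambda_*$ and
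$G_11\le\frac1{2n}$. Hence, with $c$ independent of $\mu$ and $R$,
\[
\int_{B_R}|h_*|^r\le c
\begin{cases}
R^{1-r}, & n=1,\\
R^{2-2r}(\log R)^r, & n=2,\\
R^{n-2r}, & n\ge3.
\end{cases}
\]
We choose $\mu$ and $R$ so that $\frac1r\int_{B_R}|h_*|^r<2(\sigma-1)m$. If
$n<2r$, it suffices to fix $\mu$ and take $R$ large. If $n\ge2r$, we take
$R=4$ and $\mu$ supported in a small ball $B_\varepsilon$. In that case
$\lambda_*$ is a fixed positive multiple of $|x|^{2-n}-1$ for
$\varepsilon<|x|<1$. Since $(n-2)r/(r-1)\ge n$, we get $m\to\infty$ as
$\varepsilon\to0$, and the choice is again possible.

In the rest of this proof, unlabelled integrals are over $B_R$. By
\eqref{eq:D1},
\[
-\frac\sigma2\int V_*\xi_0^2+\int D(f_*,-\Delta\xi_0)
=-2\sigma m+2m+\frac1r\int|h_*|^r<0.
\]
Mollifying $\lambda_*$ and adding a small multiple of a cutoff function, we
find $\lambda_0\in C_c^\infty(B_2)$ with $\lambda_0\ge\lambda_*$, positive on
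$\overline{B}_{3/2}$, and so close to $\lambda_*$ in the uniform norm that
\begin{equation}
\label{eq:neg}
-\frac\sigma2\int V_*\xi_0^2+\int D(f_0,-\Delta\xi_0)<0.
\end{equation}

\emph{Step 2: a weighted inequality.}
Let $\xi$ be as in \eqref{eq:cell1} and $h=-\Delta\xi$. We use Schur's test.
The Green function of $B_1$ is positive, so the Cauchy--Schwarz inequality
gives $(G_1h)^2\le\zeta\,G_1(h^2/f_*)$. By Tonelli's theorem,
\[
\int_{B_1}V_*(G_1h)^2\le\int_{B_1}\mu\,G_1(h^2/f_*)
=\int_{B_1}\frac{\lambda_*h^2}{f_*}\le\int f_0^{r-2}h^2.
\]
In $B_1$ we have $\xi=G_1h+H$, where $H$ is harmonic and has the same trace
as $\xi$. Poisson's formula gives
$\sup_{B_{1/2}}H^2\le c\int_{\partial B_1}\xi^2$. Since
$\xi^2\le\sigma(G_1h)^2+\frac\sigma{\sigma-1}H^2$, we obtain
\begin{equation}
\label{eq:Schur}
\sigma\int V_*\xi^2\le\sigma^2\int f_0^{r-2}h^2+C_1\int_{\partial B_1}\xi^2.
\end{equation}

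\emph{Step 3: choice of $V$.}
For $0<\tau<1/4$ let $S_\tau=\{1<|x|<1+\tau\}$. Integration along rays gives
\[
\int_{\partial B_1}\xi^2\le\frac2\tau\int_{S_\tau}\xi^2
+2\tau\int_{S_\tau}|\nabla\xi|^2.
\]
By Caccioppoli's inequality and the positivity of $f_0$ on
$\overline B_{3/2}$,
\[
\int_{B_{5/4}}|\nabla\xi|^2\le c\int_{B_{3/2}}(\xi^2+h^2)
\le C_2\int\left(\xi^2+f_0^{r-2}h^2\right).
\]
The constants $C_1$ and $C_2$ do not depend on $\xi$ or $\tau$. Define
\[
V=-\sigma V_*+\frac{2C_1}{\tau}\mathbf 1_{S_\tau}+(2C_1C_2+1)\tau.
\]
Inserting the last two estimates into \eqref{eq:Schur}, we get
\[
\int V\xi^2+(\sigma^2+2C_1C_2\tau)\int f_0^{r-2}h^2\ge\tau\int\xi^2.
\]
For small $\tau$ this implies \eqref{eq:cell1} with $\delta=\tau$. Finally,
$\xi_0$ vanishes on $\partial B_1$, so $|\xi_0|\le c\tau$ on $S_\tau$ and
$\int(V+\sigma V_*)\xi_0^2=O(\tau)$. For small $\tau$, \eqref{eq:cell2}
therefore follows from \eqref{eq:neg}.
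\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Take $R$, $\delta$, $\lambda_0$, $V$ and $\xi_0$ from
Lemma~\ref{lem:cell}, and put $h_0=-\Delta\xi_0$. By \eqref{eq:cell2},
$\xi_0\neq0$. Choose disjoint balls $\Omega_k=x_k+\rho_kB_R$, $k\ge1$, inside
a fixed compact subset of $\Omega$, with $\rho_k\to0$. Define $t_k>0$ by
$bt_k^{r-2}=\rho_k^4$, so that $t_k\to0$. For a function $v$ on $B_R$, write
$v^{(k)}(x)=v((x-x_k)/\rho_k)$ on $\Omega_k$, extended by zero. Set
\[
\lambda=\sum_k\rho_k^4t_k\lambda_0^{(k)},\qquad
a_0=\begin{cases}V^{(k)} & \text{on }\Omega_k,\\
\delta & \text{elsewhere.}\end{cases}
\]
The supports are disjoint and $\rho_k^2t_k\to0$, so the series converges in
$C^2$. Taking all $\rho_k$ small, we have
$\|\lambda\|_\infty\le\varepsilon_0$. Lemma~\ref{lem:real} provides bounded
targets for which $\bar f=\sum_kt_kf_0^{(k)}$ is stationary and $a=a_0$. On
$\Omega_k$ we have $w=\rho_k^4(f_0^{(k)})^{r-2}$.

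Let $h\in L^r$. Applying \eqref{eq:cell1} to $y\mapsto(Gh)(x_k+\rho_ky)$
gives
\[
\int_{\Omega_k}\left(a(Gh)^2+\kappa wh^2\right)
\ge\delta\int_{\Omega_k}(Gh)^2.
\]
Since $a=\delta$ outside the balls, summation shows that $Q_\kappa$ is
coercive.

Now let $h_k=t_kh_0^{(k)}$. Then $\|h_k\|_\infty\to0$ and
$Gh_k=t_k\rho_k^2\xi_0^{(k)}$. With $m_k=t_k^2\rho_k^{n+4}=bt_k^r\rho_k^n$,
\[
\|Gh_k\|_2^2=m_k\int_{B_R}\xi_0^2,\qquad
b\|h_k\|_r^r=m_k\int_{B_R}|h_0|^r.
\]
So all $h_k$ belong to one set $\mathcal C_M$. The function $D$ is
homogeneous of degree $r$, and \eqref{eq:exp} yields
\[
\mathcal I(h_k)
=m_k\left(\int_{B_R}\left(\tfrac12V\xi_0^2+D(f_0,h_0)\right)+o(1)\right).
\]
By \eqref{eq:cell2}, this is negative for large $k$.

(ii) Let $\omega=G1$, which is bounded, smooth and positive in $\Omega$. For
$v\in C_c^\infty(\Omega)$, Picone's inequality gives
\[
\int\frac{v^2}\omega=\int\nabla\omega\cdot\nabla\frac{v^2}{\omega}
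\le\|\nabla v\|_2^2.
\]
By Fatou's lemma the bound extends to $H_0^1$. Put $\lambda=t\omega$, with
$t>0$ so small that $\|\lambda\|_\infty\le\varepsilon_0$, and
$w=b^{1-\theta}\lambda^\theta$. For every $\varepsilon>0$,
\[
\int_{\{\lambda<\varepsilon\}}\lambda^{-\theta}v^2
\le t^{-1}\varepsilon^{1-\theta}\|\nabla v\|_2^2.
\]
Thus $\lambda$ satisfies \eqref{eq:N}. Taking
$\varepsilon>\|\lambda\|_\infty$ and arguing as in \eqref{eq:dual} with
$E=\Omega$, we also see that
\[
\Lambda:=\inf_{h\in L^r,\ h\ne0}\frac{\int wh^2}{\|Gh\|_2^2}>0.
\]
Choose $\kappa'\in(\kappa,r-1)$ and apply Lemma~\ref{lem:real} with
$a_0=-\kappa'\Lambda$. Then
$Q_{r-1}(h)\ge(r-1-\kappa')\Lambda\|Gh\|_2^2$, so $\bar f$ has the growth
property by Theorem~\ref{thm:second}(iii). Along a minimizing sequence for
$\Lambda$, however, $Q_\kappa(h)/\|Gh\|_2^2$ tends to
$(\kappa-\kappa')\Lambda<0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%

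\section{Conclusion}
\label{con}

With zero Dirichlet data and bounded nondegenerate coefficients, the
steady-state dead oil system reduces to a linear equation. This removes the
restrictions on the dimension and the domain from the first order conditions
of \cite{SMT}, and allows continuous coefficients and convex constraints. For
$C^1$ coefficients, bounded targets and unconstrained controls, the
necessary and the sufficient second order conditions differ by the factor
$2q_0-1$. This factor is optimal in general, and it disappears for a
nondegenerate adjoint state. Degenerate coefficients, and second order
conditions for nonzero boundary data, are not treated here.

%%%%%%%%%%%%%%%%%%%%%%

\end{document}
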